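# Differentially Private Variable Selection from a Compressed Objective: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism selects $s$ of $p$ variables under pure differential privacy, but it uses the objective value of every support. Prastakos, Behdin and Mazumder replace these values by a short table, computed by integer programming, and sample from the table. We ask how much accuracy *any* deterministic table must give up, and answer up to constant factors. For selectors that are private for every objective of sensitivity $\Delta$, the best $m$-bit table recovers the optimal support when each mistake costs
$$\Theta\Big(\frac{\Delta\log p}{\varepsilon}\,\max\Big\{1,\frac{s}{\log m}\Big\}^{1/3}\Big),$$
provided $s\le p^{0.9}$ and $m$ exceeds a fixed polynomial in $s\log p/\varepsilon$. Polynomial-size top-$R$ lists lose a factor of $s$, so they are far from optimal. However, every selector that samples after subexponentially many deterministic integer programs loses an unbounded factor. Randomizing one program removes the loss: we give an unconditionally private selector that solves two integer programs and attains the threshold of the exponential mechanism.

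## 1 Introduction

Sparse variable selection looks for a few features that explain a response. Given data $\mathcal D=(\boldsymbol X,\boldsymbol y)$ with $n$ observations and $p$ features, each support $S\subseteq[p]$ of size $s$ receives the score
$$\mathcal R(S,\mathcal D)=\min_{\|\boldsymbol\beta\|_2\le r}\ \sum_{i=1}^n\ell\big(y_i,(\boldsymbol x_i)_S^\top\boldsymbol\beta\big).\tag{1}$$
With the squared loss, minimizing (1) over $S$ is Best Subset Selection (BSS), which Mixed Integer Programming (MIP) handles at large scale.

When the data are sensitive, the selected support should satisfy Differential Privacy (DP). The exponential mechanism [14] achieves pure DP. If one record changes (1) by at most $\Delta$, it finds the best support once every wrong feature raises the objective by order $\Delta\log p/\varepsilon$. Its sampling distribution, however, involves all $\binom ps$ scores.

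Prastakos, Behdin and Mazumder [19] avoid this enumeration. They solve a sequence of MIPs, record the results, and sample using only that record. Their *top-$R$* method records the $R$ best supports. It is always private, but it needs $s$ times more separation than the exponential mechanism. Their *mistakes* method records the best support at each distance from the optimum. It avoids this factor, but its privacy is proved only under a gap assumption on the data. These are two of many possible records, which suggests a question:

> ***How much accuracy is lost by the best possible $m$-bit summary of the objective?***

Our contributions are as follows.

1. We construct a summary, the **compressed** method, that is always private and loses only a factor $(s/\log m)^{1/3}$.
2. We prove that no deterministic summary does better, whatever computation produces it. In particular, no reweighting of the mistakes method, and no polynomial number of further deterministic MIPs, makes it private for all low-sensitivity objectives while keeping its threshold.
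3. We give a **two-solve** method whose second MIP is chosen at random. It is always private and loses only a constant factor. For BSS, its recovery condition is, up to constants, at least as good as both conditions in [19].

### 1.1 Related Work

**DP variable selection.** Roy, Wang and Tewari [21] analyze the exponential mechanism for BSS and approximate it by a Markov chain, which gives approximate DP under mixing conditions. Thakurta and Smith [23] and Gu and Cai [11] use propose-test-release [8] under approximate DP. There the best support and its lead over the runner-up already form a good summary, so the barrier we find is specific to pure DP. Lin et al. [13] obtain a pure version of propose-test-release by randomized post-processing.

**Restricted access to the objective.** Lists of top candidates are used under approximate DP in [4, 7]. Neel et al. [16, 17] obtain privacy by calling a solver on a randomly perturbed objective. Chen, Sridharan and Steurer [5] compress the *outcomes* of the exponential mechanism, whereas we compress its input. Asi et al. [2] study selection from noisy aggregates, and [6, 9] prove memory lower bounds for private streaming. We know of no earlier bound on the size of a deterministic summary for private selection.

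**Techniques we borrow.** The compressed method combines the greedy approximation of Frieze and Kannan [10] with an inverse-sensitivity score [1]. The lower bound extends packing arguments [12]. Its key inequality uses the Gaussian rotation of Maurey and Pisier [18] and resembles scaled Enflo type [15], which is also proved by smoothing. The score in the two-solve method is the margin-rescaled loss of structured prediction [22], and a similar score appears in [20]. Rejection sampling for DP is studied in [3], and logistic release rules are reviewed in [11].

**Notation.** Let $\mathcal O=\{S\subseteq[p]:|S|=s\}$. The number of mistakes $d(S,S')=|S\setminus S'|$ is a metric on $\mathcal O$, and at most $p^{2t}$ supports lie at distance $t$ from a given one. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^{\mathcal O}$. Logarithms are natural, and $c,C>0$ are universal constants. Throughout, $p\ge 8s$ and $0<\varepsilon\le1$.

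## 2 Method

**Background.** We treat the objective as a vector $f=\mathcal R(\cdot,\mathcal D)\in\mathbb R^{\mathcal O}$. A *selector* assigns to each $f$ a distribution $P_f$ on $\mathcal O\cup\{\bot\}$, where the abstention $\bot$ counts as a failure.

**Definition 1.** A selector is *$\varepsilon$-private* if $P_f(o)\le e^\varepsilon P_{f'}(o)$ for every outcome $o$ whenever $\|f-f'\|\le\Delta$.

Equivalently, the selector is $(\varepsilon,0)$-DP for every objective of global sensitivity at most $\Delta$. The exponential mechanism, $P_f(S)\propto\exp(-\varepsilon f(S)/2\Delta)$, has this property [14]. So does top-$R$ with exact sampling [19].

**Definition 2.** An objective $f$ has *margin* $\gamma>0$ at $S^*$ if $f(S)-f(S^*)\ge\gamma\, d(S,S^*)$ for all $S$. A selector *recovers at margin $\gamma$* if $P_f(S^*)\ge1/2$ for all such $f$ and $S^*$.

**Definition 3.** A selector *uses an $m$-bit table* if $P_f$ depends on $f$ only through a measurable function $T(f)$ taking at most $2^m$ values.

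The table is never released and need not be private. We place no limit on the cost of computing it.

### 2.1 Selection Procedures

#### 2.1.1 Compressed Method

The identity of the best support can change abruptly between neighboring datasets. We therefore record something stable: how the optimal *value* responds, on average, when features are offered rewards.

Rescale so that $\Delta=1$. Fix a size parameter $\rho\in[1,s]$, and set
$$K=(s/\rho)^{1/3},\qquad\lambda=8\log p/\varepsilon,\qquad\gamma=300\lambda K.$$
The *deficit* of $f$ measures how far it is from having margin $\gamma$:
$$V(f)=\min_{S_0}\max_S\big[\gamma\, d(S,S_0)-f(S)+f(S_0)\big]\ \ge 0.$$
For $z\in\{0,1\}^p$, define the rewarded optimum
$$G_f(z)=\max_S\Big[\frac\gamma2\sum_{j\in S}z_j-f(S)\Big]+\min_Sf(S)\ \in[0,\gamma s/2].$$
For each $A\subseteq[p]$ with $1\le|A|\le s$, let
$$a_A=\tfrac12\min\big\{1,\sqrt{\rho/|A|}\big\},\qquad w_A(z)=\prod_{j\in A}\big(1+a_A(2z_j-1)\big)-1 .$$
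Inner products are taken under the uniform distribution of $z$. Thus $\psi_A(f):=\langle G_f,w_A\rangle$ is the gain in $\mathbb EG_f$ when each feature of $A$ is rewarded with probability $(1+a_A)/2$ instead of $1/2$.

**Algorithm 1 (compressed method).**

1. Start with $\hat G=0$ and an empty list.
2. While some set $A$ and sign $\varsigma\in\{\pm1\}$ satisfy $\varsigma\langle G_f-\hat G,w_A\rangle>1$, take the first such pair in a fixed order, append it to the list, and add $\varsigma e^{-\rho}w_A$ to $\hat G$.
3. Let $T(f)$ consist of the list and the integer $\lfloor\min\{V(f),4\lambda s\}\rfloor$.
4. Output $S$ with probability proportional to $\exp(-\varepsilon\, D(T(f),S)/2)$.

The score $D$ is defined on a fixed graph whose vertices are the attainable tables, with an edge between $T(f)$ and $T(f')$ whenever $\|f-f'\|\le1$. We let $D(T,S)$ be the graph distance from $T$ to the nearest table of an objective with margin $\gamma$ at $S$. All proofs are in the appendix.

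**Theorem 1 (Privacy and size for the compressed method).** *Algorithm 1 is $\varepsilon$-private and uses a table of at most $Ce^{\rho}(s\log p/\varepsilon)^4$ bits.*

#### 2.1.2 Two-Solve Method

The mistakes method measures distances from the optimum, which may move when a record changes. We measure them from the support about to be released. Define
$$W_f(S)=\max_{S'\ne S}\Big[\frac{\varepsilon}{2\Delta}\big(f(S)-f(S')\big)+4\,d(S,S')\log p\Big],\qquad F_f(S)=\frac1{1+e^{W_f(S)}}.$$

**Algorithm 2 (two-solve method).**

1. Find a minimizer $\hat S$ of $f$.
2. Set $\omega(\hat S)=1$ and $\omega(S)=2p^{-4d(S,\hat S)}$ for $S\neq\hat S$. Draw $S$ with probability proportional to $\omega(S)$.
3. Compute $W_f(S)$. Output $S$ with probability $F_f(S)/\omega(S)$, and $\bot$ otherwise.

**Theorem 2 (Privacy for the two-solve method).** *Algorithm 2 is well defined and $\varepsilon$-private.*

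No assumption on the objective gap is needed. If abstention is undesirable, $\bot$ can be replaced by a uniformly random support.

## 3 Statistical Theory

We first give the margins at which the two methods succeed.

**Theorem 3 (Support recovery).**

*(a) If $f$ has margin $2400(s/\rho)^{1/3}\Delta\log p/\varepsilon$ at $S^*$, Algorithm 1 outputs $S^*$ with probability at least $1-2p^{-2}$.*

*(b) If $f$ has margin $16\Delta\log p/\varepsilon$ at $S^*$, Algorithm 2 outputs $S^*$ with probability at least $1-5p^{-2}$.*

The cube root in part (a) cannot be improved.

**Theorem 4 (Lower bound for all tables).** *If an $\varepsilon$-private selector uses an $m$-bit table, $m\ge 1$, and recovers at margin $\gamma$, then*
$$\gamma\ \ge\ c\,\frac{\Delta\log(p/s)}{\varepsilon}\,\max\Big\{1,\frac{s}{\log(m\,s\log p)}\Big\}^{1/3}.$$

Together these answer our question. Let $\gamma_m$ be the infimum of the margins at which some $\varepsilon$-private selector with an $m$-bit table recovers.

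**Theorem 5 (Cube-root law).** *If $s\le p^{0.9}$ and $m\ge C(s\log p/\varepsilon)^8$, then, up to universal constants,*
$$\gamma_m\asymp\frac{\Delta\log p}{\varepsilon}\,\max\Big\{1,\frac{s}{\log m}\Big\}^{1/3}.$$

Informally, the exponent arises as follows, in units where $\Delta=\varepsilon=1$. A random change of size $\gamma$ in the costs of $t$ features moves some scores by $\gamma t$, but moves almost all of them by about $\gamma\sqrt t$. A small table cannot follow the exceptional scores, so log-probabilities move by only about $\gamma\sqrt{t\log m}$. To make these changes look random, we keep $t$ features undecided, at a one-time cost of $\gamma t$. We can then erase the optimal support in $s/t$ rounds, which forces
$$s\log p\ \lesssim\ \gamma t+\frac st\,\gamma\sqrt{t\log m}.$$
Optimizing over $t$ gives the cube root.

**Comparison with previous work:** The factor $s$ for top-$R$ is inherent in that method. Take $f=\gamma\, d(\cdot,S^*)$ and $t_0=\lceil\log R/\log(p/s-1)\rceil$. For $t\le s$, at least $(p/s-1)^t$ supports make $t$ mistakes, so the $R$-th best score is at most $\gamma t_0$. Top-$R$ caps all scores at the $R$-th best, and hence outputs $S^*$ with probability at most $e^{\varepsilon\gamma t_0/2\Delta}/|\mathcal O|$. For $R=p^{O(1)}$ and $s\le p^{0.9}$, it therefore needs $\gamma\gtrsim s\Delta\log p/\varepsilon$. When $\log m\asymp\log p$, Theorem 5 replaces this factor $s$ by $\max\{1,s/\log p\}^{1/3}$.

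We now specialize to BSS in the setting of [19].

**Assumption 1.** We have $\boldsymbol y=\boldsymbol X\boldsymbol\beta^*+\boldsymbol e$, where $\boldsymbol e$ has i.i.d. centered $\sigma$-sub-Gaussian entries, $\boldsymbol\beta^*$ has support $S^*\in\mathcal O$, and $\|\boldsymbol\beta^*\|_2\le M$. Records satisfy $|y|\le b_y$ and $\|\boldsymbol x\|_\infty\le b_x$. For all $S\in\mathcal O$, the eigenvalues of $\boldsymbol X_S^\top\boldsymbol X_S/n$ lie in $[\kappa_-,\kappa_+]\subset(0,\infty)$. Finally, $s\le n/\log p$.

Take $r\ge(\kappa_+M+4\sigma b_x)/\kappa_-$ and $\Delta=2b_y^2+2b_x^2r^2s$. With $\boldsymbol\Pi_S$ the projection onto the span of $\boldsymbol X_S$, let
$$\tau=\min_{S\ne S^*}\frac{\|(\boldsymbol I-\boldsymbol\Pi_S)\boldsymbol X\boldsymbol\beta^*\|_2^2}{n\,d(S,S^*)}.$$
We use two facts from [19, Lemma A.1 and the proof of Theorem 3]. The least squares objective has sensitivity at most $\Delta$. If $\tau\ge C\sigma^2\log p/n$, it has margin $n\tau/2$ at $S^*$ with probability at least $1-10sp^{-2}$. Theorems 1–3 then give the following.

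**Corollary 1.** *Both algorithms are $(\varepsilon,0)$-DP for BSS with bounded records. Under Assumption 1, each outputs $S^*$ with probability at least $1-15sp^{-2}$, provided that, respectively,*
$$\tau\ge\max\Big\{C\sigma^2,\ \frac{4800\Delta}{\varepsilon}\Big(\frac s\rho\Big)^{1/3}\Big\}\frac{\log p}{n},\qquad\quad\tau\ge\max\Big\{C\sigma^2,\ \frac{32\Delta}{\varepsilon}\Big\}\frac{\log p}{n}.$$

**Comparison with previous work:** In [19], the corresponding maximum is $\max\{C\sigma^2,8s\Delta/\varepsilon\}$ for top-$R$ and $\max\{C\sigma^2s,16\Delta/\varepsilon\}$ for the mistakes method. The two-solve method removes the extra $s$ from each, and it removes the assumption needed for the privacy of the latter. Its condition has the same order as that of the full exponential mechanism [21].

## 4 Optimization Algorithms

Step 1 of Algorithm 2 is ordinary subset selection. Step 2 draws a number of mistakes and then swaps that many uniformly chosen features. Step 3 evaluates (1) at $S$ and solves the MIP of [19] with one added linear term:
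$$\begin{aligned}\mathrm{OPT}=\min_{\boldsymbol z,\boldsymbol\beta,\boldsymbol u}\quad&\sum_{i=1}^n\ell(y_i,\boldsymbol x_i^\top\boldsymbol\beta)+\frac{8\Delta\log p}{\varepsilon}\sum_{j\in S}z_j\\ \text{s.t.}\quad&\boldsymbol z\in\{0,1\}^p,\quad\sum_jz_j=s,\quad\sum_{j\in S}z_j\le s-1,\\&\boldsymbol u\ge0,\quad\sum_ju_j\le r^2,\quad\beta_j^2\le u_jz_j\quad\forall j.\end{aligned}$$
Since $d(S,S')=s-|S\cap S'|$, we have $W_f(S)=\frac{\varepsilon}{2\Delta}(f(S)-\mathrm{OPT})+4s\log p$. As in [19], our privacy analysis assumes exact solutions.

This second program has to be random. Say that a selector *makes $Q$ deterministic calls* if $P_f$ depends only on $Q$ pairs $(S_i,f(S_i))$, where each $S_i$ is a measurable function of $f$. This covers adaptively chosen MIPs with arbitrary side constraints and penalties on the support. Top-$R$ has $Q=R$, and the mistakes method has $Q=s+1$.

**Proposition 1.** *If an $\varepsilon$-private selector makes $Q\ge1$ deterministic calls and recovers at margin $\gamma$, then*
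$$\gamma\ge c\,\frac{\Delta\log(p/s)}{\varepsilon}\Big(\frac{s}{\log(Q\,s\log p/\varepsilon)}\Big)^{1/3}.$$

For $s\le p^{0.9}$, matching Algorithm 2 within a constant factor therefore takes at least $e^{\Omega(s)}\varepsilon/(s\log p)$ deterministic calls.

## 5 Conclusion

We determined the accuracy that pure DP selection loses when its objective is compressed to $m$ bits, and showed that one randomly chosen integer program recovers it.

Our results have three limitations. First, the lower bounds concern selectors whose privacy rests on sensitivity alone. They do not apply to methods that exploit a particular loss, such as the sufficient statistics of least squares. Second, Algorithm 1 has a small table but is not computationally efficient, and we do not know whether polynomially many deterministic MIPs of the usual form attain its threshold. Third, we have not optimized constants or run experiments.

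## A Proofs of Main Results

### A.1 Proof of Theorem 1

We have $\langle w_A,w_A\rangle=(1+a_A^2)^{|A|}-1\le e^\rho$. Each pass through step 2 therefore lowers $\langle G_f-\hat G,G_f-\hat G\rangle$ by at least $2e^{-\rho}-e^{-2\rho}e^{\rho}=e^{-\rho}$. This quantity starts at no more than $(\gamma s/2)^2$, so the list has at most $e^\rho(\gamma s/2)^2$ entries.

There are at most $2p^s$ possible entries. Padding the list with blanks, the number of bits is at most
$$e^\rho(\gamma s/2)^2\log_2(2p^s+1)+\log_2(4\lambda s+1)\le Ce^\rho(s\log p/\varepsilon)^4,$$
where we used $\gamma\le2400s^{1/3}\log p/\varepsilon$.

Any two objectives are joined by steps of norm at most one, so the graph is connected and $D$ is finite. If $\|f-f'\|\le1$, then $T(f)$ and $T(f')$ are equal or adjacent. Hence $D(T(f),S)$ has sensitivity one, and step 4 is an $\varepsilon$-private exponential mechanism. ∎

### A.2 Proof of Theorem 2

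For $S\ne\hat S$, taking $S'=\hat S$ gives $W_f(S)\ge4d(S,\hat S)\log p$, and so
$$F_f(S)\le\omega(S)/2.\tag{2}$$
Also $F_f(\hat S)<1=\omega(\hat S)$. Thus step 3 uses valid probabilities, and
$$P_f(S)=\frac{F_f(S)}{Z},\qquad Z=\sum_S\omega(S)=1+2\sum_{t=1}^s\binom st\binom{p-s}tp^{-4t}.\tag{3}$$
The normalizer $Z$ does not depend on $f$.

Let $\|f-f'\|\le\Delta$ and $f_u=(1-u)f+uf'$ for $u\in[0,1]$. Write $F_u$ for $F_{f_u}$. Each map $u\mapsto W_{f_u}(S)$ is $\varepsilon$-Lipschitz, and $w\mapsto\log(1+e^w)$ is $1$-Lipschitz. This gives the privacy inequality for every $S\in\mathcal O$.

For the outcome $\bot$, let $\Phi(u)=Z-\sum_SF_u(S)$, and let $\hat S_u$ minimize $f_u$. By (2), $Z-1\ge2\sum_{S\ne\hat S_u}F_u(S)$. Therefore
$$\Phi(u)\ge1-F_u(\hat S_u)+\sum_{S\ne\hat S_u}F_u(S)\ge\sum_SF_u(S)\big(1-F_u(S)\big)>0 .$$
The function $\Phi$ is Lipschitz, and almost everywhere $|\Phi'(u)|\le\varepsilon\sum_SF_u(S)(1-F_u(S))\le\varepsilon\Phi(u)$. So $|\log\Phi(1)-\log\Phi(0)|\le\varepsilon$. Since $P_{f_u}(\bot)=\Phi(u)/Z$, the proof is complete. ∎

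### A.3 Proof of Theorem 3

For part (b), the margin gives $W_f(S^*)\le-4\log p$, and (3) gives $Z\le1+4p^{-2}$. Hence $P_f(S^*)\ge(1+p^{-4})^{-1}(1+4p^{-2})^{-1}\ge1-5p^{-2}$.

For part (a), take $\Delta=1$. Call a minimizing $S_0$ in the definition of $V(f)$ the *center* $\operatorname{cen}(f)$, breaking ties in a fixed way. If $f$ has margin $\gamma$ at $S^*$, then $V(f)=0$ and $\operatorname{cen}(f)=S^*$. We first show that the statistics $\psi_A$ detect movement of the center.

**Lemma A.1.** *If $A=\operatorname{cen}(f)\setminus\operatorname{cen}(f')$ is nonempty, then*
$$\psi_A(f)-\psi_A(f')\ge a_A\big(\gamma|A|/4-2V(f)-V(f')\big).$$

*Proof.* Let $x(z)$ be a maximizer in $G_f(z)$, and put $S_0=\operatorname{cen}(f)$. The definitions of $V$ and $x(z)$ give
$$\gamma\, d(x(z),S_0)-V(f)\le f(x(z))-f(S_0)\le\tfrac\gamma2\,d(x(z),S_0).$$
So $d(x(z),S_0)\le2V(f)/\gamma$. Likewise, a maximizer $x'(z)$ for $f'$ lies within $2V(f')/\gamma$ of $\operatorname{cen}(f')$.

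For $0\le u\le 1/2$, let $\mathbb P_u$ make the $z_j$ independent, with $\mathbb P_u(z_j=1)$ equal to $(1+u)/2$ on $A$ and $1/2$ elsewhere. Let $\partial_jG$ be the change in $G$ when $z_j$ goes from $0$ to $1$. Differentiating in $u$ gives
$$\psi_A(f)=\mathbb E_{a_A}G_f-\mathbb E_0G_f=\frac12\int_0^{a_A}\sum_{j\in A}\mathbb E_u\,\partial_jG_f\,du .\tag{4}$$
Always $0\le\partial_jG_f\le\gamma/2$. The value is $\gamma/2$ if $z_j=0$ and $j\in x(z)$, and it is $0$ if $z_j=1$ and $j\notin x(z)$.

Now $\partial_jG$ does not depend on $z_j$, while $\mathbb P_u(z_j=0)\ge1/4$ and $\mathbb P_u(z_j=1)\ge1/2$. Conditioning on $z_j=0$ for $f$, and on $z_j=1$ for $f'$, we get
$$\sum_{j\in A}\mathbb E_u\partial_jG_f\ge\frac\gamma2\big(|A|-4\,\mathbb E_u|A\setminus x(z)|\big)\ge\frac{\gamma|A|}2-4V(f),$$
$$\sum_{j\in A}\mathbb E_u\partial_jG_{f'}\le\gamma\,\mathbb E_u|A\cap x'(z)|\le2V(f').$$
Substituting into (4) proves the lemma. ∎

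**Lemma A.2.** *If $f$ has margin $\gamma$ at $S^*$, then $D(T(f),S)\ge\lambda\, d(S,S^*)$ for all $S$.*

*Proof.* Let $d=d(S,S^*)\ge1$, and suppose that $D(T(f),S)<\lambda d$. Then a chain of objectives leads from $f$ to an objective with margin $\gamma$ at $S$, using fewer than $2\lambda d+1\le3\lambda d$ links. Each link either preserves the table or has norm at most one.

Every link changes each $\psi_A$, and also $\min\{V,4\lambda s\}$, by at most $2$. For links that preserve the table, this holds because both objectives have the same $\hat G$ and the same recorded integer. For the others, it follows from the first equality in (4) and the definition of $V$. Since $V=0$ at both ends, $V\le3\lambda s$ along the whole chain.

Set $t=72\lambda s/\gamma\le s/K$. Then $\min\{1,\sqrt{\rho/t}\}\ge1/K$. We show that the chain has more than $3\lambda d$ links, a contradiction.

**Case 1: $d<t$.** Apply Lemma A.1 to the two ends. Since $a_A\ge1/(2K)$, the statistic $\psi_A$ changes by at least $\gamma d/(8K)$. The chain therefore has at least $\gamma d/(16K)>3\lambda d$ links.

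**Case 2: $d\ge t$.** Suppose two members of the chain have centers at distance $d'\ge t$. Then $d'\ge1$ and $9\lambda s\le\gamma d'/8$. By Lemma A.1, some $\psi_A$ differs between them by at least
$$\frac\gamma{16}\min\{d',\sqrt{\rho d'}\}\ \ge\ \max\Big\{\frac\gamma{16},\frac{\gamma t}{16K}\Big\}.\tag{5}$$
As $\gamma/16>2$, a single link moves the center by less than $t$.

Starting from $f$, cut the chain each time the center first reaches distance at least $t$ from the center at the previous cut. Each completed segment moves the center by less than $2t$, and the remainder moves it by less than $t$. With $k$ completed segments we have $d<(2k+1)t$, so $k\ge1$ and $k>d/(3t)$. By (5), each completed segment has at least $\gamma t/(32K)$ links. The total exceeds $\gamma d/(96K)>3\lambda d$. ∎

In step 4 of Algorithm 1, $S^*$ has weight one. By Lemma A.2, the other supports have total weight at most $\sum_{d\ge1}p^{2d}p^{-4d}\le2p^{-2}$. This proves part (a). ∎

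### A.4 Proof of Theorem 4

Multiply all objectives, and the margin $\gamma$, by $\varepsilon/\Delta$. Let
$$B=\log|\mathcal O|\ge s\log(p/s)\ge2.07s,\qquad h_S(f)=\min\{B,-\log P_f(S)\}.$$
The vector $h(f)\in[0,B]^{\mathcal O}$ depends only on $T(f)$, and $\sum_Se^{-h_S(f)}\le2$. Applying privacy along $\lceil\|f-f'\|/\varepsilon\rceil$ steps gives
$$\|h(f)-h(f')\|\le\|f-f'\|+1.\tag{6}$$
Set $k=\max\{\lceil mB^2\rceil,1500\}$ and $\Lambda=\sqrt{2\log(2k)}\ge4$. Since $\Lambda^2\le C\log(ms\log p)$, it suffices to prove
$$\gamma\ge\frac{B}{1000\,s}\max\Big\{1,\frac s{\Lambda^2}\Big\}^{1/3}.\tag{7}$$

The first lemma says that the table cannot pick out one perturbation among many independent copies.

**Lemma A.3.** *Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. in $\mathbb R^{\mathcal O}$, and let $\bar h_i(f)=\mathbb E\,h(f+\zeta_1+\dots+\zeta_i)$. For every fixed $f$,*
$$\mathbb E\,\|\bar h_k(f+\zeta)-\bar h_{k+1}(f)\|\le1.$$

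*Proof.* Let $T=T(f+\zeta_1+\dots+\zeta_{k+1})$. By independence, the mutual informations satisfy $\sum_iI(\zeta_i;T)\le H(T)\le m\log2$. By symmetry, $I(\zeta_{k+1};T)\le m/k$.

The vector $\bar h_{k+1}(f)$ is the mean of a $[0,B]^{\mathcal O}$-valued function of $T$, and $\bar h_k(f+\zeta_{k+1})$ is its conditional mean given $\zeta_{k+1}$. Their distance is at most $B$ times the total variation distance between the corresponding laws of $T$. By the inequalities of Pinsker and Jensen, its expectation is at most $B\sqrt{m/k}\le1$. ∎

For $\theta\in\mathbb R^p$, let $L_\theta(S)=\sum_{j\in S}\theta_j$. The next lemma is the main step. The bound (6) alone would give order $\gamma t$ in place of $\Lambda\gamma\sqrt t$.

**Lemma A.4.** *Let $g\in\mathbb R^p$ have i.i.d. $\mathcal N(0,\gamma^2)$ entries on a set $A$ of size $t$, and zeros elsewhere. For every fixed $f$,*
$$\mathbb E\,\|h(f+L_g)-h(f-L_g)\|\le44\Lambda\gamma\sqrt t+t/25+6.$$

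*Proof.* Assume $t\ge1$, and set
$$N=\lceil10\Lambda\gamma\sqrt t\,\rceil,\qquad\eta=\frac\pi{2N},\qquad\nu=\gamma\sqrt t\,\sin\eta\le\frac{\pi\gamma\sqrt t}{2N}\le\frac\pi{20\Lambda}.$$
Let $v$ have the law of $g\sin\eta$. Each $L_v(S)$ is a centered Gaussian with variance at most $\nu^2$. Define its exceptional part
$$\zeta(S)=\operatorname{sign}(L_v(S))\,\big(|L_v(S)|-\Lambda\nu\big)_+ ,$$
so that $\|L_v-\zeta\|\le\Lambda\nu$. Define $\bar h_i$ as in Lemma A.3 using this law. These functions also satisfy (6).

**Step 1: smoothing changes $h$ little.** Put $\mu=\Lambda/\nu$. For each $S$,
$$\mathbb Ee^{\mu|\zeta(S)|}\le1+e^{-\Lambda^2}\,\mathbb Ee^{\mu|L_v(S)|}\le1+2e^{-\Lambda^2/2}=1+1/k.$$
Hence $\xi=\zeta_1+\dots+\zeta_k$ satisfies $\mathbb Ee^{\mu|\xi(S)|}\le e$. The value $\xi(S)$ depends on $S$ only through $S\cap A$, so $\mathbb Ee^{\mu\|\xi\|}\le2^te$. By Jensen's inequality,
$$\mathbb E\|\xi\|\le\frac{2t\nu}\Lambda\le\frac{\pi t}{10\Lambda^2}\le\frac t{50}.$$
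By (6), $\|\bar h_k(f')-h(f')\|\le t/50+1$ for every $f'$.

**Step 2: a small random step changes $\bar h_k$ little.** Fix $f'$. By (6) and Lemma A.3,
$$\mathbb E\|\bar h_k(f'+L_v)-\bar h_{k+1}(f')\|\le\Lambda\nu+2.$$
The same holds for $-v$, which has the same law. Therefore
$$\mathbb E\|\bar h_k(f'+L_v)-\bar h_k(f'-L_v)\|\le2\Lambda\nu+4.\tag{8}$$

**Step 3: rotation.** Let $g'$ be an independent copy of $g$, and let $g(\varphi)=g\cos\varphi+g'\sin\varphi$. The derivative $\dot g(\varphi)$ has the law of $g$ and is independent of $g(\varphi)$. Moreover,
$$g(\varphi\pm\eta)=g(\varphi)\cos\eta\pm\dot g(\varphi)\sin\eta .$$
Apply (8) conditionally on $g(\varphi)$, for $\varphi=\eta,3\eta,\dots,(2N-1)\eta$. These $N$ steps join $g(0)=g$ to $g(\pi)=-g$, so
$$\mathbb E\|\bar h_k(f+L_g)-\bar h_k(f-L_g)\|\le N(2\Lambda\nu+4)\le(\pi+40)\Lambda\gamma\sqrt t+4.$$
Applying Step 1 at both ends finishes the proof. ∎

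*Proof of Theorem 4.* Some support $S$ has $P_0(S)\le e^{-B}$, so that $h_S(0)=B$. The objective $\gamma\, d(\cdot,S)$ has margin $\gamma$ at $S$ and norm $\gamma s$. By (6), $B\le\log2+\gamma s+1$, which gives $\gamma\ge0.18B/s$. This proves (7) when $s\le\Lambda^2$. From now on, let
$$K=(s/\Lambda^2)^{1/3}\ge1,\qquad J=\lceil K\rceil,\qquad\alpha=s/p\le1/8.$$

**Construction.** Let $q\in[\gamma/2,\gamma]$ be the median of $|\mathcal N(0,\gamma^2)|$. Treat the features independently. With probability $1-2\alpha$, feature $j$ is *idle*. Otherwise it receives a uniform label in $\{0,1,\dots,J\}$. Draw $\theta^0_j$ from $\mathcal N(0,\gamma^2)$, conditioned on

- $\theta_j^0\ge q$, if $j$ is idle;
- $|\theta^0_j|<q$, if $j$ has label $0$;
- $|\theta^0_j|\ge q$, if $j$ has a positive label.

For $i=1,\dots,J$, let $A_i$ be the set of features with label $0$ or $i$. Obtain $\theta^i$ from $\theta^{i-1}$ by negating the coordinates in $A_i$.

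Let $Y=\{j:\theta_j^0\le-q\}$. It contains each feature independently with probability $\alpha_1=\alpha J/(J+1)$. Form $S^*\in\mathcal O$ by adding uniformly random features to $Y$, or deleting them, until its size is $s$. By symmetry, $S^*$ is uniform on $\mathcal O$.

**At the start, $S^*$ is a likely output.** Change $\theta^0$ on the features with label $0$ and on the symmetric difference of $Y$ and $S^*$. Give such a feature the value $-q$ if it is in $S^*$, and $q$ otherwise. The result $\theta^*$ is at most $-q$ on $S^*$ and at least $q$ elsewhere. So $L_{\theta^*}$ has margin $2q\ge\gamma$ at $S^*$, and $h_{S^*}(L_{\theta^*})\le\log2$.

The expected number of changed features is at most
$$\frac{2s}{J+1}+\mathbb E\big||Y|-s\big|\le\sqrt s+\frac{3s}J.$$
Given the labels, $Y$ and $S^*$, each $|\theta^0_j|$ has mean at most $2\gamma$. Each change therefore contributes at most $3\gamma$ to $\mathbb E\|\theta^*-\theta^0\|_1$. Since $\|L_\theta\|\le\|\theta\|_1$, (6) gives
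$$\mathbb E\,h_{S^*}(L_{\theta^0})\le\log2+1+3\gamma\big(\sqrt s+3s/J\big).\tag{9}$$

**Each round changes $h$ little.** Given the labels, $\theta^{i-1}$ has the same law as $\theta^0$, because only symmetrically distributed coordinates are negated. A feature in $A_i$ is equally likely to have label $0$ or $i$. Since $q$ is the median, the equal mixture of these two laws is $\mathcal N(0,\gamma^2)$.

Thus, given $A_i$ and the coordinates of $\theta^{i-1}$ outside it, the coordinates inside it are i.i.d. $\mathcal N(0,\gamma^2)$, and Lemma A.4 applies. Using $\mathbb E|A_i|\le4s/J$ and Jensen's inequality, and summing over the rounds,
$$\mathbb E\,\|h(L_{\theta^J})-h(L_{\theta^0})\|\le88\Lambda\gamma\sqrt{sJ}+4s/25+6J.\tag{10}$$

**At the end, $S^*$ is hidden.** Every coordinate with a positive label has been negated exactly once. So $\theta_j^J\ge q$ if and only if $j$ is idle or $j\in Y$, and $\theta^J_j$ has the same law in these two cases.

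Let $U=\mathbf 1\{1\in Y\}$ and $U'=\mathbf 1\{\theta^J_1<q\}$. By data processing, independence across features, and the preceding observation,
$$I(S^*;\theta^J)\le I(Y;\theta^J)=p\,I(U;U').$$
The variables $U$ and $U'$ indicate disjoint events, with probabilities $\alpha_1\le\alpha$ and $\alpha_2\le2\alpha$. Mutual information is at most the $\chi^2$-divergence from the product law, which for binary variables equals the squared correlation. Hence
$$I(S^*;\theta^J)\le\frac{p\,\alpha_1\alpha_2}{(1-\alpha_1)(1-\alpha_2)}\le0.4s\le B/5.$$
Since $\sum_Se^{-h_S}\le2$, Gibbs' inequality gives
$$\mathbb E\,h_{S^*}(L_{\theta^J})\ge H(S^*\mid\theta^J)-\log2\ge0.8B-\log2.\tag{11}$$

**Combining the bounds.** From (9)–(11) and $4s/25\le0.1B$,
$$0.7B\le9J+\gamma\big(3\sqrt s+9s/J+88\Lambda\sqrt{sJ}\big).$$
We have $J\le2K\le2K^3\le s/8$, so $9J\le0.55B$. We also have $\sqrt s\le s/K$ and $\Lambda\sqrt{sK}=s/K$, so the expression in parentheses is at most $137s/K$. Therefore $\gamma\ge0.15BK/(137s)$, which proves (7). ∎

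### A.5 Proof of Theorem 5

Under the hypotheses, $\log(p/s)\ge0.1\log p$ and $\log(ms\log p)\le2\log m$. Theorem 4 then gives the lower bound.

For the upper bound, take $\rho=\min\{s,\frac12\log m\}$. If the constant in the hypothesis on $m$ is large enough, then $\rho\ge1$, and the table of Theorem 1 has at most $\sqrt m\cdot\sqrt m=m$ bits. Now apply Theorem 3(a). ∎

### A.6 Proof of Proposition 1

We may assume $\gamma\le\Delta s\log p/\varepsilon$, since otherwise the claim is immediate. Define
$$\bar f(S)=\Delta\Big\lceil\frac1\Delta\min\Big\{\frac{f(S)-\min_{S'}f(S')}2,\ \gamma s\Big\}\Big\rceil .$$
If $\|f-f'\|\le\Delta$, then $\|\bar f-\bar f'\|\le\Delta$. If $f$ has margin $2\gamma$ at $S^*$, then $\bar f$ has margin $\gamma$ there. So the selector $f\mapsto P_{\bar f}$ is $\varepsilon$-private and recovers at margin $2\gamma$.

Each of its $Q$ pairs takes at most $|\mathcal O|(\gamma s/\Delta+2)$ values. It therefore uses a table of $m\le CQ\,(s\log p+\log(1/\varepsilon))$ bits. Then $\log(ms\log p)\le C\log(Qs\log p/\varepsilon)$, and Theorem 4 gives the result. ∎
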